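\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\LF}{L^2_{\mathbb{F}}}
\newcommand{\hJ}{\widehat J}
\newcommand{\hV}{\widehat V}
\newcommand{\mv}{\mathrm{m}_\pi}
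\newcommand{\ip}[1]{\langle #1\rangle}

\title{\bf Indefinite Stochastic Control Problems with Random Coefficients:
Sharp Integrability of the Closed-Loop System and Non-Quadratic State Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
We study the optimal control of a linear stochastic differential equation with bounded random coefficients in a Brownian filtration. The cost is quadratic in the control, and the state costs are random functions with bounded, uniformly H\"older continuous Hessians. We assume that the cost functional is uniformly convex in the control, but impose no sign condition on the weights and no nondegeneracy on the noise. We prove that the value function is $C^{2,\alpha}$ in the state and is the maximal classical solution of the stochastic Hamilton--Jacobi--Bellman equation, the martingale integrand being differentiable in the mean square sense. The closed-loop system has a unique solution, which is the optimal state. This solution is Lipschitz continuous in the initial state in $L^p$ for $2\le p<p^*=2\sqrt\kappa/(\sqrt\kappa-1)$. The number $\kappa$ is given explicitly by the convexity constant, the size of the control coefficient in the noise, and the spread of the Hessian of the value function. As a function of $\kappa$, the exponent $p^*$ is optimal, already for scalar linear-quadratic problems. For quadratic costs we recover the Riccati solution and the closed-loop representation of Sun, Xiong and Yong, with their $L^2$ integrability improved to the sharp range.

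\medskip
\noindent{\bf Keywords.} stochastic linear-quadratic control, random coefficient, uniform convexity, stochastic Riccati equation, stochastic HJB equation, closed-loop representation, reverse H\"older inequality.

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 49N10, 49N35, 60H15, 60G44.

\section{Introduction}

Let $W=(W_1,\dots,W_d)$ be a standard Brownian motion on a complete probability space $(\Omega,\cF,\PP)$, let $\mathbb F=\{\cF_t\}$ be its augmented filtration, and fix $T>0$. All stopping times take values in $[0,T]$. We write $\E_\tau=\E[\,\cdot\,|\cF_\tau]$, and a repeated index $i$ is summed from $1$ to $d$. The state equation is
\begin{equation}\label{state}
dX(s)=b(s,X(s),u(s))ds+\sigma_i(s,X(s),u(s))dW_i(s),\quad s\in[\tau,T],\qquad X(\tau)=\xi,
\end{equation}
where
\[
b(s,x,u)=A(s)x+B(s)u+b^0(s),\qquad \sigma_i(s,x,u)=C_i(s)x+D_i(s)u+\sigma_i^0(s).
\]
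An \emph{initial pair} $(\tau,\xi)$ consists of a stopping time $\tau$ and a square-integrable, $\cF_\tau$-measurable vector $\xi\in\R^n$. Controls belong to the space $\cU[\tau,T]$ of progressively measurable $\R^m$-valued processes with $\E\int_\tau^T|u|^2ds<\infty$. The cost functionals are
\[
\hJ(\tau,\xi;u)=\E_\tau\Big[g(X(T))+\int_\tau^Tf(s,X(s),u(s))ds\Big],\qquad J(\tau,\xi;u)=\E\hJ(\tau,\xi;u),
\]
with
\[
f(s,x,u)=\ell(s,x)+\ip{S(s)x+\rho(s),u}+\tfrac12\ip{R(s)u,u}.
\]
For $\phi\in C^2(\R^n)$ and $0<\alpha\le1$, put
\[
\|\phi\|_\alpha=|\phi(0)|+|\phi_x(0)|+\sup_x|\phi_{xx}(x)|+\sup_{x\ne x'}\frac{|\phi_{xx}(x)-\phi_{xx}(x')|}{|x-x'|^\alpha}.
\]
We work under the following assumptions.
\begin{itemize}
\item[\bf(A1)] The processes $A,B,C_i,D_i,b^0,\sigma_i^0$ are progressively measurable and bounded.
\item[\bf(A2)] The processes $S$, $\rho$ and $R=R^\top$ are progressively measurable and bounded. For each $x$, $\ell(\cdot,x)$ is progressively measurable and $g(x)$ is $\cF_T$-measurable. For some $\gamma\in(0,1]$, the norms $\|g\|_\gamma$ and $\|\ell(s,\cdot)\|_\gamma$ are bounded uniformly in $(s,\omega)$.
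\item[\bf(A3)] There is $\delta>0$ such that $u\mapsto J(0,x;u)-\frac\delta2\E\int_0^T|u|^2ds$ is convex for every $x\in\R^n$.
\end{itemize}
Neither $g$ nor $\ell$ has to be convex, and $R$ may be negative definite.

\medskip
{\bf Problem (SC).} Given an initial pair $(\tau,\xi)$, minimize $J(\tau,\xi;u)$ over $u\in\cU[\tau,T]$.

\medskip
Following \cite{SXY}, we call $\hV(\tau,\xi)=\operatorname{ess\,inf}_u\hJ(\tau,\xi;u)$ the \emph{stochastic value flow}. The stochastic linear-quadratic (SLQ) problem is the special case
\begin{equation}\label{LQ}
b^0=0,\quad\sigma_i^0=0,\quad\rho=0,\quad \ell(s,x)=\tfrac12\ip{Q(s)x,x},\quad g(x)=\tfrac12\ip{Gx,x}.
\end{equation}
Its stochastic Riccati equation is
\begin{equation}\label{SRE}
\left\{\begin{aligned}
&dP=-\big[PA+A^\top P+C_i^\top PC_i+\Lambda_iC_i+C_i^\top\Lambda_i+Q-\Theta^\top(R+D_i^\top PD_i)\Theta\big]dt+\Lambda_idW_i,\\
&P(T)=G,\qquad \Theta=-(R+D_i^\top PD_i)^{-1}(B^\top P+D_i^\top PC_i+D_i^\top\Lambda_i+S).
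\end{aligned}\right.
\end{equation}

The solvability of \eqref{SRE} was a question of Bismut \cite{Bismut}, answered by Tang \cite{Tang03,Tang15} for nonnegative state weights and a uniformly positive control weight. Chen, Li and Zhou \cite{CLZ} found that indefinite control weights can give well-posed problems. For deterministic coefficients, Sun, Li and Yong \cite{SLY} identified uniform convexity as the relevant condition, and for random coefficients Du \cite{Du} gave a criterion in terms of subsolutions. Our starting point is the main theorem of Sun, Xiong and Yong \cite[Theorem 6.1]{SXY}. In the case \eqref{LQ}, under (A1)--(A3), it provides a solution of \eqref{SRE} with $R+D_i^\top PD_i$ uniformly positive, and represents the optimal control for a bounded initial state as $\Theta X$. The theorem has been extended to regime switching \cite{WLXZ} and to Poisson jumps \cite{DWXZ}. Degenerate problems are treated in \cite{ZYM}.

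These results leave two questions. First, they are $L^2$ results. The gain $\Theta$ contains $\Lambda$ and is in general unbounded, so the usual estimates give no higher moments for the closed-loop system. Which moments does it have? Second, is it necessary that the state costs be quadratic?

For non-quadratic costs, \eqref{SRE} is replaced by Peng's stochastic Hamilton--Jacobi--Bellman (HJB) equation \cite{Peng}:
\begin{equation}\label{HJB}
\left\{\begin{aligned}
&dV(t,x)=-\inf_{u\in\R^m}\Big[\ip{V_x,b}+\tfrac12\ip{V_{xx}\sigma_i,\sigma_i}+\ip{\Psi^i_x,\sigma_i}+f\Big]dt+\Psi^i(t,x)dW_i(t),\\
&V(T,x)=g(x).
\end{aligned}\right.
\end{equation}
Here it is fully nonlinear and degenerate. Qiu developed weak solutions for a special class of such equations \cite{Qiu17} and, recently, viscosity solutions for random, controlled, degenerate diffusion coefficients \cite{Qiu26}. Li, Tang and Ye \cite{LTY} obtained Schauder regularity for super-parabolic equations whose diffusion is not controlled. Li and Yu \cite{LiYu} used uniform convexity to solve the deterministic HJB equation of a linear-convex problem classically. Mania and Tevzadze \cite{MT} studied the equation of utility maximization, in which the state is scalar.

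To describe our answers, let $\|D\|^2$ be the essential supremum of the largest eigenvalue of $D_i^\top D_i$. Under (A1)--(A3) we prove the following; the precise statement is Theorem \ref{main}.
\begin{itemize}
\item The value flow is given by a random field $V$ with a bounded, H\"older continuous Hessian. It solves \eqref{HJB} at every $x$, with $\Psi$ continuously differentiable in $x$ in the mean square sense and $R+D_i^\top V_{xx}D_i\ge\delta I_m$. It is the maximal such solution, and the only one whose feedback generates square-integrable controls. For every initial pair, the closed-loop system has a unique solution, which is the optimal state.
\item Let $\varpi\ge0$ be any constant for which there are deterministic symmetric matrices $\Pi(t)$ with
\begin{equation}\label{spread}
\Pi(t)\le V_{xx}(t,x)\le\Pi(t)+\varpi I_n\quad\text{for all }(t,x),\ \text{a.s.}
\end{equation}
Such constants exist because $V_{xx}$ is bounded. Put
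\begin{equation}\label{pstar}
\kappa=1+\frac{\varpi\|D\|^2}{\delta},\qquad p^*=\frac{2\sqrt\kappa}{\sqrt\kappa-1}\in(2,\infty].
\end{equation}
The optimal state and control are Lipschitz continuous in the initial state in $L^p$ for $2\le p<p^*$. The Hessian $V_{xx}$ is H\"older continuous of every order $\alpha\le\gamma$ with $\alpha<p^*-2$.
\item For every $\kappa>1$ there is a scalar SLQ problem whose optimal state is not in $L^{p^*}$. When $p^*<3$, there is also a problem with costs smooth in $x$ for which $V_{xx}$ is not H\"older continuous of any order above $p^*-2$.
\end{itemize}
To our knowledge, the sharp range is new already for SLQ problems. Our proofs use neither \cite[Theorem 6.1]{SXY} nor the inversion of the optimal flow on which it rests.

Several ideas come from elsewhere. The expression \eqref{pstar} is the critical exponent for planar elliptic equations with ellipticity ratio $\kappa$ (Astala \cite{Astala}, Leonetti and Nesi \cite{LN}), and it is closely tied to Burkholder's constant $p-1$ \cite{Burk}. Those results rest on pointwise ellipticity or subordination, which an indefinite problem need not have. We use (A3) through a weighted identity in the manner of Agmon \cite{Agmon}, with test processes of Az\'ema--Yor type \cite{AY}. The step that yields the exact constant is the pathwise Lemma \ref{path}. Our extremal example adapts Burkholder's zigzag martingales and Faraco's staircase laminates \cite{Faraco}. For \eqref{HJB} we use the dynamic programming approach of \cite{Tang15}, processes of zero energy \cite{Follmer}, and an averaged It\^o--Wentzell formula as in \cite{Krylov}. Spatial regularity with values in a space of processes is used as in \cite{TangWei}, and uniqueness is formulated as in \cite{DWXZ}.

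Section 2 contains auxiliary lemmas, and Section 3 solves the open-loop problem. Section 4 constructs the field $V$. Section 5 proves the sharp moment estimate. Section 6 treats \eqref{HJB} and proves the main theorem. Examples are given in Section 7, and open points are listed in Section 8.

\section{Preliminaries}

The letter $K$ denotes deterministic constants that may change from line to line and never depend on the initial pair. We write $\LF$ for the space of square-integrable, progressively measurable processes on $[0,T]$ with values in a Euclidean space, $\|\cdot\|$ for its norm, and $\|u\|_\tau^2=\E_\tau\int_\tau^T|u|^2ds$.

The difference of two solutions of \eqref{state} solves the \emph{variational equation}
\begin{equation}\label{var}
dY=(AY+Bv)ds+(C_iY+D_iv)dW_i,\qquad Y(\tau)=\eta.
\end{equation}
Under (A1) we have the standard estimates
\begin{equation}\label{std}
\E_\tau\sup_{[\tau,T]}|X|^2\le K(1+|\xi|^2+\|u\|_\tau^2),\qquad
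\E_\tau\sup_{[\tau,T]}|Y|^2\le K(|\eta|^2+\|v\|_\tau^2).
\end{equation}
The solution of \eqref{state} with $u=0$ and initial pair $(0,y)$ is $\bar X^y=\bar X^0+\Phi y$, where the fundamental matrix $\Phi$ is continuous and invertible. In particular, almost surely,
\begin{equation}\label{dense}
\{\bar X^y(t):y\in\mathbb Q^n\}\ \text{is dense in $\R^n$ for every }t.
\end{equation}

The first lemma is a probabilistic form of Gehring's lemma; compare \cite{Gehring,DDM}.

\begin{lemma}\label{gehring}
Let $Y$ be continuous and adapted on $[\tau,T]$. Suppose that $\E_{\tau'}\sup_{[\tau',T]}|Y|^2\le K_0|Y(\tau')|^2$ for all stopping times $\tau'\ge\tau$. Then $\E_\tau\sup_{[\tau,T]}|Y|^p\le K|Y(\tau)|^p$ for $2\le p\le2+1/K_0$, where $K$ depends only on $K_0$.
\end{lemma}

\begin{proof}
The process vanishes on $\{Y(\tau)=0\}$. Condition on an $\cF_\tau$-measurable subset of the complement and divide by $|Y(\tau)|$. It is then enough to bound $\E\zeta^p$ when $|Y(\tau)|=1$, where $\zeta=\sup|Y|$. For $\lambda\ge1$ let
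\[
\phi(\lambda)=\E(\zeta^2-\lambda^2)^+=\int_\lambda^\infty2s\,\PP(\zeta>s)ds.
\]
The hypothesis, applied at the first time $|Y|$ exceeds $\lambda$, gives $\phi(\lambda)\le K_0\lambda^2\PP(\zeta>\lambda)=-\frac{K_0}2\lambda\phi'(\lambda)$ a.e. Hence $3\lambda^2\PP(\zeta>2\lambda)\le\phi(\lambda)\le K_0\lambda^{-2/K_0}$. Integrating this tail bound proves the claim.
\end{proof}

\begin{lemma}\label{taylor}
Let $\phi:\R^n\to\R$ and $\psi:\R^n\to\R^n$ be continuous, let $0<\alpha\le1$, and put $q(x,h)=\phi(x+h)-\phi(x)-\ip{\psi(x),h}$. Suppose that for all $x,h$ and $0<\lambda\le1$,
\[
|q(x,h)|\le K_0|h|^2,\qquad |q(x,h)-\lambda^{-2}q(x,\lambda h)|\le K_0|h|^{2+\alpha}.
\]
Then $\phi\in C^2$ and $\|\phi\|_\alpha\le|\phi(0)|+|\psi(0)|+c_nK_0$, with $c_n$ depending only on $n$.
\end{lemma}

\begin{proof}
The first inequality gives $\psi=\phi_x$. Both inequalities survive mollification, so by the Arzel\`a--Ascoli theorem we may assume that $\phi$ is smooth. The first one then bounds $\phi_{xx}$. Letting $\lambda\to0$ in the second gives $|\phi(z)-T_x(z)|\le K_0|z-x|^{2+\alpha}$, where $T_x$ is the second order Taylor polynomial at $x$. Thus $|T_x-T_{x'}|\le9K_0|x-x'|^{2+\alpha}$ on the ball with center $x$ and radius $|x-x'|$. By scaling and the equivalence of norms on quadratic polynomials, $|\phi_{xx}(x)-\phi_{xx}(x')|\le c_nK_0|x-x'|^\alpha$.
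\end{proof}

For a deterministic partition $\pi=\{t_k\}$ of $[0,T]$ with mesh $|\pi|$ and an adapted process $N$, let $\Delta_kN=N(t_{k+1})-N(t_k)$ and define the seminorms
\[
[N]_\pi=\Big(\E\sum_k|\Delta_kN|^2\Big)^{1/2},\qquad \mv(N)=\E\sum_k|\E_{t_k}\Delta_kN|.
\]
We say that $N$ \emph{has integrand} $\psi\in\LF$ if $[N-\int\psi^idW_i]_\pi\to0$ as $|\pi|\to0$. In that case $\|\psi\|=\lim[N]_\pi$, and $\psi$ depends linearly on $N$. If $N$ is also an It\^o process, then $\psi$ is its diffusion coefficient, because $N-\int\psi^idW_i$ has zero quadratic variation.

\begin{lemma}\label{energy}
Let $N$ be real, bounded, continuous and adapted. Then
\begin{equation}\label{interp}
[N]_\pi^2\le\|N\|_\infty^2+2\|N\|_\infty\,\mv(N).
\end{equation}
If $\sup_\pi\mv(N)<\infty$, then $N$ has an integrand.
\end{lemma}

\begin{proof}
The inequality follows from the identity
\begin{equation}\label{tele}
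[N]_\pi^2=\E N(T)^2-N(0)^2-2\E\sum_kN(t_k)\E_{t_k}\Delta_kN.
\end{equation}
If $\sup_\pi\mv(N)<\infty$, then $N$ is a bounded continuous quasimartingale. By Rao's theorem \cite{Rao}, $N=M+F$ with $M$ a continuous martingale and $F$ continuous of integrable variation. It\^o's formula gives $\E\ip{M}_T=\E N(T)^2-N(0)^2-2\E\int NdF<\infty$. By dominated convergence, \eqref{tele} tends to this number.

The sums $\sum|\Delta_kN|^2$ and $\sum|\Delta_kM|^2$ tend to $\ip{M}_T$ in probability, and their expectations tend to $\E\ip{M}_T$. So they converge in $L^1$. Therefore $\sum|\Delta_kF|^2$, which tends to $0$ a.s., is uniformly integrable along every sequence with $|\pi|\to0$. Hence $[F]_\pi\to0$, and martingale representation completes the proof.
\end{proof}

\section{The Cost Functional on a Hilbert Space}

From here to the end of Section 6, (A1)--(A3) are in force. With $X$ and $Y$ given by \eqref{state} and \eqref{var}, the derivative of $\hJ$ in the direction $(\eta,v)$ is
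\[
\hJ'(\tau,\xi;u)[\eta,v]=\E_\tau\Big[\ip{g_x(X(T)),Y(T)}+\int_\tau^T\big(\ip{f_x(s,X,u),Y}+\ip{f_u(s,X,u),v}\big)ds\Big].
\]
By \eqref{std} we have $|\hJ(\tau,0;0)|\le K$ and
\begin{equation}\label{Jbounds}
\begin{aligned}
|\hJ'(\tau,\xi;u)[\eta,v]|&\le K(1+|\xi|+\|u\|_\tau)(|\eta|+\|v\|_\tau),\\
\big|\big(\hJ'(\tau,\xi;u)-\hJ'(\tau,\xi';u')\big)[\eta,v]\big|&\le K(|\xi-\xi'|+\|u-u'\|_\tau)(|\eta|+\|v\|_\tau).
\end{aligned}
\end{equation}
The next proposition extends facts proved for quadratic costs in \cite[Sections 3--5]{SXY}. Convexity of a map with values in random variables means that each convexity inequality holds a.s.

\begin{proposition}\label{open}
Let $(\tau,\xi)$ and $(\tau,\xi')$ be initial pairs, and let $\tau'\ge\tau$ be a stopping time.
\begin{itemize}
\item[\rm(i)] The map $u\mapsto\hJ(\tau,\xi;u)-\frac\delta2\|u\|_\tau^2$ is convex.
\item[\rm(ii)] There is a unique optimal pair $(X^{\tau,\xi},u^{\tau,\xi})$. It is characterized by $\hJ'(\tau,\xi;u^{\tau,\xi})[0,v]=0$ for all $v$, and $\hV(\tau,\xi)=\hJ(\tau,\xi;u^{\tau,\xi})$. Its restriction to $[\tau',T]$ is optimal at $(\tau',X^{\tau,\xi}(\tau'))$. The optimal pairs and values of two initial pairs agree on the event where these initial pairs agree.
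\item[\rm(iii)] We have $\|u^{\tau,\xi}\|_\tau\le K(1+|\xi|)$ and $\|u^{\tau,\xi}-u^{\tau,\xi'}\|_\tau\le K|\xi-\xi'|$. Moreover, $|\hV(\tau,0)|\le K$ and
\[
|\hV(\tau,\xi)-\hV(\tau,\xi')|\le K(1+|\xi|+|\xi'|)|\xi-\xi'|.
\]
\item[\rm(iv)] The stopped functional
\[
\hJ^{\tau'}(\tau,\xi;u)=\E_\tau\Big[\hV(\tau',X(\tau'))+\int_\tau^{\tau'}f(s,X,u)ds\Big]
\]
is at least $\hV(\tau,\xi)$, with equality for $u=u^{\tau,\xi}$. The map $u\mapsto\hJ^{\tau'}(\tau,\xi;u)-\frac\delta2\E_\tau\int_\tau^{\tau'}|u|^2ds$ is convex.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Apply (A3) at $y\in\mathbb Q^n$ to controls that vanish before $\tau$ and outside an arbitrary event of $\cF_\tau$. This gives the convexity inequality for $\xi=\bar X^y(\tau)$. By \eqref{Jbounds},
\[
|\hJ(\tau,\xi;u)-\hJ(\tau,\bar X^y(\tau);u)|\le K(1+|\xi|+|\bar X^y(\tau)|+\|u\|_\tau)|\xi-\bar X^y(\tau)|
\]
a.s., simultaneously for all $y\in\mathbb Q^n$. So \eqref{dense} gives the inequality for every $\xi$.

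(ii) The functional $J(\tau,\xi;\cdot)$ is continuous and uniformly convex on a Hilbert space, so it has a unique minimizer $u$. Variations $\mathbf 1_\Gamma v$ with $\Gamma\in\cF_\tau$ give the first order condition. Conversely, this condition and (i) give $\hJ(\tau,\xi;u+v)\ge\hJ(\tau,\xi;u)+\frac\delta2\|v\|_\tau^2$. Variations that vanish before $\tau'$ show that the restriction is optimal. The event where two initial pairs agree belongs to both initial $\sigma$-fields. Replacing one optimal control by the other on this event preserves the first order condition, so the two controls agree there.

(iii) By (i), $\delta\|u-u'\|_\tau^2\le(\hJ'(\tau,\xi;u)-\hJ'(\tau,\xi;u'))[0,u-u']$. Take $u=u^{\tau,\xi}$, and take $u'=0$ or $u'=u^{\tau,\xi'}$. The first order conditions and \eqref{Jbounds} give the bounds on the controls, and then those on $\hV$.

(iv) By (ii), $\hJ^{\tau'}(\tau,\xi;u)$ is the a.s. minimum of $\hJ(\tau,\xi;\cdot)$ over all controls that agree with $u$ before $\tau'$. This gives the first assertion. The second holds because partial minimization preserves convexity.
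\end{proof}

\section{Regularity of the Stochastic Value Flow}

Let $\sC^\alpha$ be the class of adapted random fields $U(t,x)$ such that $U,U_x,U_{xx}$ are a.s. continuous in $(t,x)$ and $\sup_t\|U(t,\cdot)\|_\alpha$ is bounded by a constant. The regularity of the value flow is governed by the estimate
\begin{equation}\label{Lp}
\E_\tau\sup_{[\tau,T]}|X^{\tau,\xi}-X^{\tau,\xi'}|^p\le K|\xi-\xi'|^p\quad\text{for all initial pairs }(\tau,\xi),(\tau,\xi').
\end{equation}
For $p=2$ it follows from Proposition \ref{open}(iii) and \eqref{std}. Since optimal pairs remain optimal at later stopping times, Lemma \ref{gehring} shows that \eqref{Lp} \emph{holds for all $p>2$ sufficiently close to $2$}.

\begin{theorem}\label{field}
There is a random field $V$ with $\hV(\tau,\xi)=V(\tau,\xi)$ a.s. for every initial pair, such that $V\in\sC^\alpha$ whenever $0<\alpha\le\gamma$ and \eqref{Lp} holds for $p=2+\alpha$. In particular, $V\in\sC^\alpha$ for some $\alpha>0$.
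\end{theorem}

\begin{proof}
Fix such an $\alpha$. A continuous field representing $\hV$ is unique, so the field we construct does not depend on $\alpha$.

\emph{Step 1: A fixed stopping time.} Fix $\tau$ and $x,h\in\R^n$, and write $u=u^{\tau,x}$. Define $\psi(x)$ by $\ip{\psi(x),h}=\hJ'(\tau,x;u)[h,0]$, and let
\[
q(x,h)=\hV(\tau,x+h)-\hV(\tau,x)-\ip{\psi(x),h}.
\]
By \eqref{Jbounds} and Proposition \ref{open}, we have $|\psi(0)|\le K$, $|\psi(x)-\psi(x')|\le K|x-x'|$ and $|q(x,h)|\le K|h|^2$.

Let $Y$ solve \eqref{var} with data $(h,v)$, and let $\mathcal Q(h,v)$ be half the second derivative of $\lambda\mapsto\hJ(\tau,x+\lambda h;u+\lambda v)$ at $0$. Only $g$ and $\ell$ contribute to the remainder in Taylor's formula. Hence, by the first order condition, for $0<\lambda\le1$,
\[
\big|\hJ(\tau,x+\lambda h;u+\lambda v)-\hV(\tau,x)-\lambda\ip{\psi(x),h}-\lambda^2\mathcal Q(h,v)\big|\le K\lambda^2\,\E_\tau\sup|Y|^{2+\alpha}.
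\]
For $0<\mu\le1$ take $v=v_\mu=(u^{\tau,x+\mu h}-u)/\mu$. By \eqref{Lp}, the right side is at most $K\lambda^2|h|^{2+\alpha}$. The control $u+\lambda v_\mu$ is admissible at $(\tau,x+\lambda h)$, and it is optimal when $\lambda=\mu$. Therefore
\[
\lambda^{-2}q(x,\lambda h)\le\mathcal Q(h,v_\mu)+K|h|^{2+\alpha}\le\mu^{-2}q(x,\mu h)+2K|h|^{2+\alpha},
\]
and $\lambda$ and $\mu$ can be exchanged.

All these inequalities hold a.s. for all rational arguments at once. Extending by continuity and applying Lemma \ref{taylor}, we obtain an $\cF_\tau$-measurable random function $V_\tau$ with $\|V_\tau\|_\alpha\le K$ that agrees with $\hV(\tau,\cdot)$ on $\mathbb Q^n$. Proposition \ref{open}(iii), with $\xi'$ running over $\mathbb Q^n$, gives $\hV(\tau,\xi)=V_\tau(\xi)$.

\emph{Step 2: Continuity along uncontrolled states.} Fix $y$ and put
\[
N(\tau)=\hV(\tau,\bar X^y(\tau))+\int_0^\tau\ell(s,\bar X^y)ds.
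\]
This family is dominated by an integrable variable, and $N(\tau)\le\E_\tau N(\tau')$ for $\tau\le\tau'$ by Proposition \ref{open}(iv). Also, $\E N(\tau)$ is the minimum of $J(0,y;\cdot)$ over the controls that vanish before $\tau$. Let $u_\tau$ be the minimizer.

Suppose that $\tau_k\to\tau$ a.s. Then $u_\tau\mathbf 1_{[\tau_k,T]}\to u_\tau$, so $\limsup\E N(\tau_k)\le\E N(\tau)$. The sequence $u_{\tau_k}$ is bounded and its weak limit points vanish before $\tau$. Weak lower semicontinuity of $J(0,y;\cdot)$ now shows that $\E N(\tau_k)\to\E N(\tau)$.

The submartingale $\{N(t)\}$ thus has a c\`adl\`ag modification $\bar N$. By the last assertion of Proposition \ref{open}(ii), $\bar N(\tau)=N(\tau)$ if $\tau$ takes finitely many values. Approximating a general $\tau$ from above gives $N(\tau)\le\bar N(\tau)$ with equal expectations, so equality holds again. Consequently $\E\bar N(\tau_k)\to\E\bar N(\tau)$ whenever $\tau_k\uparrow\tau$. A submartingale of class D with this property has a continuous compensator \cite[Theorem 1.4.14]{KS}. Brownian martingales are continuous, so $\bar N$ is continuous.

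\emph{Step 3: Aggregation.} For $y\in\mathbb Q^n$, Step 2 provides a continuous process $\zeta^y$ with $\zeta^y(\tau)=V_\tau(\bar X^y(\tau))$ a.s. for every $\tau$. Discard a null set so that these identities and the bound of Step 1 hold at all rational times. If rational times $t_k$ tend to $t$, then $\{V_{t_k}\}$ is relatively compact in $C^2_{\rm loc}$. Each limit point takes the value $\zeta^y(t)$ at $\bar X^y(t)$, so by \eqref{dense} there is only one. Call it $V(t,\cdot)$. The same argument shows that $t\mapsto V(t,\cdot)$ is continuous in $C^2_{\rm loc}$. Thus $V\in\sC^\alpha$. Finally, $V(\tau,\cdot)=V_\tau$ a.s., because the two functions agree on a dense set.
\end{proof}

\section{The Sharp Integrability Exponent}

\begin{theorem}\label{sharp}
Let $\varpi$ satisfy \eqref{spread}, and let $2\le p<p^*$ with $p^*$ given by \eqref{pstar}. There is a constant $K$ such that, for all initial pairs $(\tau,\xi)$ and $(\tau,\xi')$,
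\begin{equation}\label{sharpest}
\E_\tau\Big[\sup_{[\tau,T]}|X^{\tau,\xi}-X^{\tau,\xi'}|^p+\Big(\int_\tau^T|u^{\tau,\xi}-u^{\tau,\xi'}|^2ds\Big)^{p/2}\Big]\le K|\xi-\xi'|^p.
\end{equation}
\end{theorem}

We may assume that $p>2$. Set
\[
\beta=\frac p2-1,\qquad\theta=1-\frac2p,\qquad k_1=\frac p2,\qquad k_2=p-1.
\]
Then $k_j=1+j\beta$, $k_2=(1+\theta)k_1$, and $1-\theta^2=k_2/k_1^2=4(p-1)/p^2$. The condition $p<p^*$ means that $\theta^2\kappa<1$, that is,
\begin{equation}\label{gap}
\delta_p:=\delta-\frac{\theta^2}{1-\theta^2}\,\varpi\|D\|^2>0.
\end{equation}

Let $Y$ be a continuous $\R^n$-valued semimartingale on $[\tau,t]$ with $|Y(\tau)|=1$. Fix a truncation level $\bar r>1$ and define, for $j=1,2$,
\begin{equation}\label{defs}
\begin{gathered}
r(s)=\bar r\wedge\max_{[\tau,s]}|Y|,\qquad e=\frac Yr,\qquad e_j(s)=r(s)^{-k_j}\Big(Y(\tau)+\int_\tau^se\,d(r^{k_j})\Big),\\
M_j=r^{k_j}\Big(e-\frac{k_j-1}{k_j}e_j\Big),\qquad\Upsilon=\frac{r^{k_1}(e_1-e_2)}\theta,\qquad L=M_1+\Upsilon.
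\end{gathered}
\end{equation}

\begin{lemma}\label{path}
The following hold.
\begin{itemize}
\item[\rm(i)] $|e_j|\le1$ and $dM_j=r^{j\beta}dY$.
\item[\rm(ii)] For every positive semidefinite symmetric matrix $F$,
\[
\ip{FY,M_2}-\ip{FM_1,M_1}\le\frac{\theta^2}{1-\theta^2}\ip{FL,L}.
\]
\item[\rm(iii)] $\Upsilon$ is continuous and of finite variation, and $\ip{L,d\Upsilon}\le0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $|e|=1$ on the support of $dr$, so $e_j$ is an average of unit vectors. In the differential of $M_j=r^{k_j-1}Y-\frac{k_j-1}{k_j}r^{k_j}e_j$, the two $dr$ terms cancel.

(ii) Substitution shows that
\[
\frac1p\,r^\beta Y+\frac{p-1}p\,r^{-\beta}M_2=r^{k_1}(e-\theta e_2)=(1-\theta^2)M_1+\theta^2L.
\]
Call this vector $z$. The first expression and the inequality $4\ip{Fz_1,z_2}\le\ip{F(z_1+z_2),z_1+z_2}$ give $(1-\theta^2)\ip{FY,M_2}\le\ip{Fz,z}$. The last expression and convexity give
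\[
\ip{Fz,z}\le(1-\theta^2)\ip{FM_1,M_1}+\theta^2\ip{FL,L}.
\]

(iii) Put
\[
a=(e_2-e_1)/\theta,\qquad c=e-e_2,\qquad \nu=1-|e_2|^2.
\]
Then $\Upsilon=-r^{k_1}a$, $a(\tau)=0$ and $\nu(\tau)=0$. On the support of $dr$ we have $|e_2+c|=1$, so
\begin{equation}\label{unit}
2\ip{e_2,c}=\nu-|c|^2,\qquad 2\ip{e,c}=\nu+|c|^2.
\end{equation}
From $de_j=k_j(e-e_j)dr/r$ we get $da=k_1(c-a)dr/r$ and $d\nu=k_2(|c|^2-\nu)dr/r$. Hence
\[
r^{k_1}a=k_1\int r^{k_1-1}c\,dr,\qquad r^{k_2}\nu=k_2\int r^{k_2-1}|c|^2dr.
\]
Since $k_2-1=2(k_1-1)$, the Cauchy--Schwarz inequality gives $r^{2k_1}|a|^2\le(k_1^2/k_2)\,r^{k_2+1}\nu$. That is,
\begin{equation}\label{CS}
(1-\theta^2)|a|^2\le\nu.
\end{equation}
Now $d\Upsilon=-k_1r^{k_1-1}c\,dr$ and
\[
r^{-k_1}L=e-\theta e_1-a=(1-\theta)e+\theta c-(1-\theta^2)a.
\]
By \eqref{unit} and \eqref{CS}, on the support of $dr$,
\[
2r^{-k_1}\ip{L,c}=(1+\theta)|c|^2+(1-\theta)\nu-2(1-\theta^2)\ip{a,c}\ge(1+\theta)\,|c-(1-\theta)a|^2\ge0.\qedhere
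\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
In Steps 1--3, $t$ is deterministic and $t-h\le\tau\le t$, where $h\le1$ will be chosen small. Constants do not depend on $h$, $t$ or $\bar r$.

\emph{Step 1: Linearization.} The two optimal pairs agree on $\{\xi=\xi'\}$. Fix an event $\Gamma\in\cF_\tau$ of positive probability contained in $\{\xi\ne\xi'\}$. In Steps 1--3, $\E$ denotes expectation given $\Gamma$, and constants do not depend on $\Gamma$. On $\Gamma$ let
\[
(Y,v)=\big(X^{\tau,\xi}-X^{\tau,\xi'},\,u^{\tau,\xi}-u^{\tau,\xi'}\big)/|\xi-\xi'|.
\]
This pair is square-integrable and solves \eqref{var} with $|Y(\tau)|=1$. Put $X_\lambda=\lambda X^{\tau,\xi}+(1-\lambda)X^{\tau,\xi'}$ and
\[
\bar G=\int_0^1V_{xx}(t,X_\lambda(t))d\lambda,\qquad \bar Q(s)=\int_0^1\ell_{xx}(s,X_\lambda(s))d\lambda.
\]
For solutions $(Z,w)$ and $(Z',w')$ of \eqref{var}, define
\[
\cB(Z,w;Z',w')=\E\Big[\ip{\bar GZ(t),Z'(t)}+\int_\tau^t\big(\ip{\bar QZ,Z'}+\ip{SZ,w'}+\ip{SZ',w}+\ip{Rw,w'}\big)ds\Big].
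\]
This is the second derivative of the stopped functional $\E\hJ^{\,t}$, averaged over the segment that joins the two optimal pairs. By Proposition \ref{open}(iv), $\hJ^{\,t}$ is uniformly convex in the control along the segment, and its derivative in the control vanishes at both ends. Therefore
\begin{equation}\label{EL}
\cB(Z,w;Z,w)\ge\delta\,\E\int_\tau^t|w|^2ds,\qquad\cB(Y,v;Z,w)=0\qquad\text{whenever }Z(\tau)=0.
\end{equation}
Use the notation \eqref{defs}. Let $w_j=r^{j\beta}v$, and let $Y_j$ solve \eqref{var} with data $(0,w_j)$. Put
\[
\cE=\E\int_\tau^t|w_1|^2ds,\qquad\zeta=\sup_{[\tau,t]}r^\beta|Y|.
\]
Because $r\le\bar r$, both $\cE$ and $\E\zeta^2$ are finite, and the stochastic integrals below have mean zero. By \eqref{EL},
\begin{equation}\label{agmon}
\delta\cE\le\cB(Y_1,w_1;Y_1,w_1)-\cB(Y,v;Y_2,w_2).
\end{equation}
\emph{The terms containing $R$ cancel on the right side}, since $\ip{Rw_1,w_1}=\ip{Rv,w_2}$.

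\emph{Step 2: Lower order terms.} We have $r^{p/2}\le\zeta$. Hence $|M_1|+r^{-\beta}|M_2|+|L|\le K\zeta$ and $\sup|M_1|\ge(1-\theta)\zeta$. From $dM_1=r^\beta dY$ and Doob's inequality, $\E\sup|M_1|^2\le K(1+h\E\zeta^2+\cE)$. So, for $h$ small,
\begin{equation}\label{zeta}
\E\,r(t)^p\le\E\zeta^2\le K(1+\cE).
\end{equation}
We write $\mathcal O$ for any quantity whose absolute value is at most $K(1+h\cE)^{1/2}(1+\cE)^{1/2}$. By \eqref{zeta},
\begin{equation}\label{small}
\E\int_\tau^t\zeta(\zeta+|w_1|)ds=\mathcal O.
\end{equation}
The differences $Z_j=Y_j-M_j$ satisfy $|Z_j(\tau)|\le1$ and
\[
dZ_j=(A\,ds+C_i\,dW_i)\Big(Z_j-\frac{k_j-1}{k_j}r^{k_j}e_j\Big).
\]
Apply It\^o's formula to $|Z_1|^2$ and $r^{-2\beta}|Z_2|^2$. The factor $r^{-2\beta}$ is nonincreasing, and $2k_1=2k_2-2\beta=p$. Gronwall's inequality and \eqref{zeta} therefore give
\[
\E\big[|Z_1|^2+r^{-2\beta}|Z_2|^2\big](s\vee\tau)\le K(1+h\cE),\qquad s\le t.
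\]
In particular, $\E\int_\tau^t(|Y_1|^2+r^{-2\beta}|Y_2|^2+r^{2\beta}|Y|^2)ds\le Kh(1+\cE)$. In each product of the second term of \eqref{agmon}, insert the factors $r^\beta$ and $r^{-\beta}$. The Cauchy--Schwarz inequality then shows that all terms with $\bar Q$ or $S$ are $\mathcal O$, and that replacing $Y_j(t)$ by $M_j(t)$ costs $\mathcal O$. Thus
\begin{equation}\label{terminal}
\delta\cE\le\E\big[\ip{\bar GM_1,M_1}-\ip{\bar GY,M_2}\big](t)+\mathcal O.
\end{equation}

\emph{Step 3: The main term.} By \eqref{spread}, $\bar G=\bar\Pi-F$, where $\bar\Pi=\Pi(t)+\varpi I_n$ is deterministic, $|\bar\Pi|\le K$, and $0\le F\le\varpi I_n$. By Lemma \ref{path}(i), the covariation terms cancel in
\[
d\big[\ip{\bar\Pi M_1,M_1}-\ip{\bar\Pi Y,M_2}\big]=\ip{\bar\Pi(2M_1-r^{-\beta}M_2-r^\beta Y),\,r^\beta dY}.
\]
So $\bar\Pi$ contributes $\mathcal O$ to \eqref{terminal}, by \eqref{small}. Lemma \ref{path}(ii) now gives
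\[
\delta\cE\le\frac{\theta^2}{1-\theta^2}\,\varpi\,\E|L(t)|^2+\mathcal O.
\]
Since $dL=r^\beta dY+d\Upsilon$ and $|L(\tau)|\le1$, Lemma \ref{path}(iii) and \eqref{small} yield
\[
\E|L(t)|^2\le1+\E\int_\tau^t\Big(2\ip{L,r^\beta AY+Bw_1}+\sum_i|r^\beta C_iY+D_iw_1|^2\Big)ds\le\|D\|^2\cE+\mathcal O.
\]
With $\delta_p$ from \eqref{gap}, we arrive at
\[
\delta_p\cE\le K(1+h\cE)^{1/2}(1+\cE)^{1/2}\le\frac{\delta_p}2(1+\cE)+\frac{K^2}{2\delta_p}(1+h\cE).
\]
Fix $h$ so small that \eqref{zeta} holds and $h\le\delta_p^2/(2K^2)$. Then $\cE$ is bounded independently of $\bar r$. Letting $\bar r\to\infty$ in \eqref{zeta} gives $\E\sup_{[\tau,t]}|Y|^p\le K$. As $\Gamma$ is arbitrary, \eqref{Lp} holds with the supremum taken over $[\tau,t]$.

\emph{Step 4: Conclusion.} Let $\tau$ be arbitrary, and let $(Y,v)$ now be the difference of the optimal pairs, without normalization. Take a partition $\{t_k\}$ of mesh at most $h$, and put $\tau_k=\tau\vee t_k$. By Proposition \ref{open}(ii) and Step 3, applied at $\tau_k\wedge t_{k+1}$,
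\[
\E_{\tau_k}\sup_{[\tau_k,\tau_{k+1}]}|Y|^p\le K|Y(\tau_k)|^p
\]
on $\{\tau<t_{k+1}\}$. On the complement this is trivial. Finitely many iterations give \eqref{Lp}.

For the controls we use Garsia's lemma \cite[Chapter VI]{DM}. It says that if $N$ is continuous, adapted, nondecreasing and starts at $0$, and $\E_{\tau'}[N(T)-N(\tau')]\le\E_{\tau'}\chi$ for all stopping times $\tau'$ and some $\chi\ge0$, then $\E N(T)^q\le q^q\,\E\chi^q$ for $q\ge1$. By Proposition \ref{open}(ii)--(iii), it applies to $N=\mathbf 1_\Gamma\int_\tau^{\tau\vee\cdot}|v|^2ds$ and $\chi=K\mathbf 1_\Gamma\sup|Y|^2$, for any $\Gamma\in\cF_\tau$. Taking $q=p/2$ proves \eqref{sharpest}.
\end{proof}

\section{HJB Equation and Closed-Loop Representation}

For a pair of fields $(U,\Xi)$ with $\Xi=(\Xi^1,\dots,\Xi^d)$, let
\[
\HH_U(t,x,u)=\ip{U_x,b}+\tfrac12\ip{U_{xx}\sigma_i,\sigma_i}+\ip{\Xi^i_x,\sigma_i}+f,\qquad\cR_U(t,x)=R+D_i^\top U_{xx}D_i.
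\]
If $\cR_U>0$, the minimum $H_U(t,x)$ of $\HH_U(t,x,\cdot)$ is attained at
\[
\Theta_U(t,x)=-\cR_U^{-1}\big[B^\top U_x+D_i^\top U_{xx}(C_ix+\sigma_i^0)+D_i^\top\Xi^i_x+Sx+\rho\big],
\]
and
\begin{equation}\label{square}
\HH_U(t,x,u)=H_U(t,x)+\tfrac12\ip{\cR_U(u-\Theta_U),u-\Theta_U}.
\end{equation}

\begin{definition}\label{classical}
A \emph{classical solution} of \eqref{HJB} is a pair $(U,\Xi)$ with $U\in\sC^\alpha$ for some $\alpha>0$, $\Xi\in C^1(\R^n;\LF)$, and $\cR_U\ge\lambda I_m$ for all $x$ and a.e. $(t,\omega)$ with a constant $\lambda>0$, such that for every $x$, almost surely,
\[
U(t,x)=g(x)+\int_t^TH_U(s,x)ds-\int_t^T\Xi^i(s,x)dW_i(s),\qquad t\in[0,T].
\]
\end{definition}

We choose jointly measurable versions of $\Xi$ and $\Xi_x$. By Fubini's theorem, for a.e. $(t,\omega)$ the function $\Xi(t,\cdot)$ lies in $W^{1,2}_{\rm loc}$ and has weak gradient $\Xi_x(t,\cdot)$. When a process is substituted for $x$, we use the \emph{precise representative} of $\Xi_x(t,\cdot)$. This is the limit of its averages over balls shrinking to $x$, and $0$ where the limit does not exist. By Lemma \ref{chain} below, it is a version of $\Xi_x(\cdot,x)$ for each $x$.

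A \emph{solution of the closed-loop system}
\begin{equation}\label{closed}
dX=b(s,X,\Theta_U(s,X))ds+\sigma_i(s,X,\Theta_U(s,X))dW_i,\qquad X(\tau)=\xi,
\end{equation}
is a continuous adapted process that satisfies \eqref{closed} and $\int_\tau^T|\Theta_U(s,X)|^2ds<\infty$ a.s. We call $\Theta_U$ \emph{admissible} if, for every deterministic initial pair, \eqref{closed} has a solution with $\Theta_U(\cdot,X)\in\cU[\tau,T]$.

Here is our main result.

\begin{theorem}\label{main}
Let {\rm(A1)--(A3)} hold, and let $V$ be the field of Theorem \ref{field}.
\begin{itemize}
\item[\rm(i)] There is $\Psi$ such that $(V,\Psi)$ is a classical solution of \eqref{HJB}, and $R+D_i^\top V_{xx}D_i\ge\delta I_m$.
\item[\rm(ii)] For every initial pair $(\tau,\xi)$, the closed-loop system for $\Theta_V$ has the unique solution $X^{\tau,\xi}$. The unique optimal control is $u^{\tau,\xi}(s)=\Theta_V(s,X^{\tau,\xi}(s))$.
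\item[\rm(iii)] Every classical solution $(U,\Xi)$ satisfies $U\le V$. It equals $(V,\Psi)$ if and only if $\Theta_U$ is admissible.
\item[\rm(iv)] Let $p^*$ be given by \eqref{spread}--\eqref{pstar}. Then \eqref{sharpest} holds for $2\le p<p^*$, and $V\in\sC^\alpha$ whenever $0<\alpha\le\gamma$ and $\alpha<p^*-2$.
\end{itemize}
\end{theorem}

The proof is given after three lemmas. The first one constructs $\Psi_x$ without requiring $V_x(\cdot,x)$ to be a semimartingale. It applies to fields that satisfy
\begin{equation}\label{sub}
U(t,\xi)\le\E_t\Big[U(t',X(t'))+\int_t^{t'}\ell(s,X)ds\Big]
\end{equation}
for all deterministic $t\le t'$ and all initial pairs $(t,\xi)$, where $X$ is the state with $u=0$. By Proposition \ref{open}(iv), $V$ is such a field. By an \emph{It\^o process} we shall mean one with $dX=\mathsf b\,ds+\mathsf s_i\,dW_i$ and $\int_0^T(|\mathsf b|^2+|\mathsf s|^2)ds<\infty$ a.s., whenever it is substituted into a field.

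\begin{lemma}\label{gradient}
Let $U\in\sC^\alpha$ satisfy \eqref{sub}, and let $X$ be a bounded It\^o process with $\mathsf b,\mathsf s\in\LF$. Then $U^y(t)=U(t,X(t)+y)$ has an integrand $\psi(y)$ for each $y\in\R^n$, and $\psi\in C^1(\R^n;\LF)$. The derivative $\psi_y$ is locally H\"older continuous of order $\alpha/4$, and $\psi_y(y)$ is the integrand of $U_x^y(t)=U_x(t,X(t)+y)$.
\end{lemma}

\begin{proof}
Write $\bar y=1+|y|$. Constants may depend on $U$ and $X$, but not on the partition $\pi$. For fixed $\pi$, the number $\mathsf M=1+\sup_y\mv(U^y)/\bar y^{\,3}$ is finite.

\emph{Step 1: The energy of the gradient bounds the mean variation.} Start the uncontrolled state at $(t_k,X(t_k)+y)$, and write its value at $t_{k+1}$ as $X(t_{k+1})+y+z_k$. Standard estimates give
\[
\E\sum_k|z_k|^2\le K\bar y^2,\qquad\E\sum_k|\E_{t_k}z_k|\le K\bar y.
\]
By \eqref{sub} and the boundedness of $U_{xx}$,
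\[
-\E_{t_k}\Delta_kU^y\le\ip{U_x^y(t_k),\E_{t_k}z_k}+\E_{t_k}\big[\ip{\Delta_kU_x^y,z_k}+K|z_k|^2\big]+K\bar y^2(t_{k+1}-t_k).
\]
This bounds the negative parts of the variables $\E_{t_k}\Delta_kU^y$. The sum of these variables has expectation $\E[U^y(T)-U^y(0)]\le K\bar y^2$. Hence
\begin{equation}\label{mq}
\mv(U^y)\le K\bar y^2+K\bar y\,[U^y_x]_\pi.
\end{equation}

\emph{Step 2: The converse bound.} Let $\partial_j^h$ be the central difference quotient in $y_j$ with step $h\le1$. The operator $\partial_j^h-\partial_j^{h/2}$ annihilates quadratic polynomials. So $N=(\partial_j^h-\partial_j^{h/2})U^y$ satisfies $\|N\|_\infty\le Kh^{1+\alpha}$ and $\mv(N)\le K\mathsf M\bar y^3/h$. By \eqref{interp}, $[N]_\pi^2\le K\mathsf M\bar y^3h^\alpha$. Summing over the steps $h,h/2,h/4,\dots$ gives
\begin{equation}\label{approx}
[\partial_jU^y-\partial_j^hU^y]_\pi\le K\mathsf M^{1/2}\bar y^{3/2}h^{\alpha/2}.
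\end{equation}
Also $\|\partial_j^1U^y\|_\infty\le K\bar y$, so \eqref{interp} gives $[\partial^1_jU^y]_\pi\le K\mathsf M^{1/2}\bar y^2$. Thus $[U_x^y]_\pi\le K\mathsf M^{1/2}\bar y^2$. Inserting this into \eqref{mq} yields $\mathsf M\le K\mathsf M^{1/2}$. Therefore $\mathsf M$ is bounded uniformly in $\pi$.

\emph{Step 3: Passage to the limit.} By Lemma \ref{energy}, $U^y$ has an integrand $\psi(y)$. Let $y,y'$ lie in a bounded set, with $|y-y'|\le1$. Then \eqref{interp} gives
\[
\|\psi(y)-\psi(y')\|^2\le K|y-y'|,\qquad\|\partial_j^h\psi(y)-\partial_j^h\psi(y')\|^2\le K|y-y'|/h.
\]
By \eqref{approx}, $\partial_j^h\psi(y)$ is Cauchy in $\LF$ as $h\to0$. Its limit $\psi_j(y)$ satisfies $\|\psi_j(y)-\partial^h_j\psi(y)\|\le Kh^{\alpha/2}$. This and \eqref{approx} show that $\psi_j(y)$ is the integrand of $\partial_jU^y$. The choice $h=|y-y'|^{1/2}$ gives $\|\psi_j(y)-\psi_j(y')\|\le K|y-y'|^{\alpha/4}$. So the difference quotients of the continuous map $\psi$ converge locally uniformly to continuous limits, and $\psi$ is $C^1$ with $\partial_j\psi=\psi_j$.
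\end{proof}

Taking $U=V$ and $X=0$, we obtain $\Psi\in C^1(\R^n;\LF)$ such that $V(\cdot,x)$ has integrand $\Psi(\cdot,x)$ and $V_x(\cdot,x)$ has integrand $\Psi_x(\cdot,x)$.

\begin{lemma}\label{equation}
The pair $(V,\Psi)$ is a classical solution of \eqref{HJB}, and $\cR_V\ge\delta I_m$.
\end{lemma}

\begin{proof}
Fix $x\in\R^n$, $t<T$ and $\Gamma\in\cF_t$. Let $\cU_\Gamma$ be the Hilbert space of controls on $[t,T]$ that vanish off $\Gamma$. For a partition $\pi=\{t_k\}$ of $[t,T]$, write $\int_k$ for the integral over $[t_k,t_{k+1}]$. Let $X_k$ be the state with initial pair $(t_k,x)$ and control $u\in\cU_\Gamma$. Define
\begin{align*}
I_\pi(u)&=\E\,\mathbf 1_\Gamma\sum_k\Big[V(t_{k+1},X_k(t_{k+1}))-V(t_k,x)+\int_kf(s,X_k,u)ds\Big],\\
I(u)&=\E\,\mathbf 1_\Gamma\Big[g(x)-V(t,x)+\int_t^T\HH_V(s,x,u)ds\Big].
\end{align*}
By Proposition \ref{open}(iv), $\min I_\pi=0$ and $I_\pi-\frac\delta2\|\cdot\|^2$ is convex. Consequently,
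\begin{equation}\label{PL}
0\le I_\pi(u)\le\frac1{2\delta}\|\nabla I_\pi(u)\|^2.
\end{equation}
We claim that for each fixed $u$, as $|\pi|\to0$,
\begin{equation}\label{conv}
I_\pi(u)\to I(u),\qquad\|\nabla I_\pi(u)-\nabla I(u)\|\to0.
\end{equation}

Put $z_k=X_k(t_{k+1})-x$, $m_k=\int_k\sigma_i(s,x,u)dW_i$ and $a_k=\int_kb(s,x,u)ds$. The estimate $\E\sup_{[t_k,t_{k+1}]}|X_k-x|^2\le K\E\int_k(1+|u|^2)ds$ implies
\begin{equation}\label{increments}
\E\sum_k|z_k|^2\le K,\qquad\E\sum_k\Big[|z_k-m_k|^2+|\E_{t_k}(z_k-a_k)|+\int_k|X_k-x|^2ds\Big]\le K|\pi|^{1/2},
\end{equation}
where $K$ depends on $x$ and $u$. For $v\in\cU_\Gamma$ with $\|v\|\le1$, let $Y_k$ solve \eqref{var} from $t_k$ with data $(0,v)$. The bounds \eqref{increments} also hold, uniformly in $v$, for $z'_k=Y_k(t_{k+1})$, $m'_k=\int_kD_iv\,dW_i$ and $a'_k=\int_kBv\,ds$, with $Y_k$ in place of $X_k-x$.

Let $n_k=\int_k\Psi^i_x(s,x)dW_i$. For $\lambda\in[0,1]$ write
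\begin{equation}\label{expand}
V_x(t_{k+1},x+\lambda z_k)=V_x(t_k,x)+n_k+\lambda V_{xx}(t_k,x)m_k+\varepsilon_k(\lambda).
\end{equation}
Then
\[
|\varepsilon_k(\lambda)|\le|\Delta_kV_x(\cdot,x)-n_k|+K|z_k-m_k|+o_\pi|m_k|,
\]
where $o_\pi=\max_k\big(|\Delta_kV_{xx}(\cdot,x)|+K(1\wedge|m_k|^\alpha)\big)$ is bounded and tends to $0$ a.s. The sums $\sum|m_k|^2$ converge in $L^1$, and $V_x(\cdot,x)$ has integrand $\Psi_x(\cdot,x)$. Hence $\E\sum_k\sup_\lambda|\varepsilon_k(\lambda)|^2\to0$.

Now insert \eqref{expand} into
\begin{align*}
I_\pi(u)&=\E\,\mathbf 1_\Gamma\Big[g(x)-V(t,x)+\sum_k\int_0^1\ip{V_x(t_{k+1},x+\lambda z_k),z_k}d\lambda+\sum_k\int_kf(s,X_k,u)ds\Big],\\
\nabla I_\pi(u)[v]&=\E\,\mathbf 1_\Gamma\sum_k\Big[\ip{V_x(t_{k+1},x+z_k),z_k'}+\int_k\big(\ip{f_x(s,X_k,u),Y_k}+\ip{f_u(s,X_k,u),v}\big)ds\Big].
\end{align*}
By \eqref{increments}, the following changes produce errors that tend to $0$ uniformly in $v$:
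\begin{itemize}
\item drop the terms with $\varepsilon_k$, and the term with $f_x$;
\item replace $z_k,z_k'$ by $a_k,a_k'$ in their products with $V_x(t_k,x)$, and by $m_k,m_k'$ elsewhere;
\item replace $X_k$ by $x$ in $f$ and $f_u$.
\end{itemize}
The conditional It\^o isometry and the continuity of $V_x(\cdot,x)$ and $V_{xx}(\cdot,x)$ then give \eqref{conv}.

By \eqref{conv}, $I-\frac\delta2\|\cdot\|^2$ is convex. For $t=0$ and $\Gamma=\Omega$, this says that $\cR_V(\cdot,x)\ge\delta I_m$ a.e. By continuity in $x$, the exceptional set can be chosen independent of $x$. For general $t$ and $\Gamma$, the control $\bar u=\mathbf 1_\Gamma\Theta_V(\cdot,x)$ lies in $\cU_\Gamma$ and satisfies $\nabla I(\bar u)=0$. So \eqref{PL} and \eqref{conv} give $I(\bar u)=0$. As $\Gamma$ is arbitrary,
\[
V(t,x)=\E_t\Big[g(x)+\int_t^TH_V(s,x)ds\Big].
\]
Thus $V(\cdot,x)+\int_0^\cdot H_V(s,x)ds$ is a martingale. Its diffusion coefficient is the integrand $\Psi(\cdot,x)$ of $V(\cdot,x)$.
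\end{proof}

\begin{lemma}\label{chain}
Let $(U,\Xi)$ be a classical solution, and let $X$ be an It\^o process. For a.e. $(t,\omega)$, $X(t)$ is a Lebesgue point of $\Xi_x(t,\cdot)$. If $X\equiv x$, the Lebesgue value is a version of $\Xi_x(\cdot,x)\in\LF$. Moreover, $\int_0^T|\Xi_x(s,X)|^2ds<\infty$ a.s., and
\begin{equation}\label{IW}
U(t,X(t))-\int_0^t\Big[-H_U+\ip{U_x,\mathsf b}+\tfrac12\ip{U_{xx}\mathsf s_i,\mathsf s_i}+\ip{\Xi^i_x,\mathsf s_i}\Big](s,X(s))ds
\end{equation}
is a local martingale.
\end{lemma}

\begin{proof}
\emph{Step 1: An averaged formula.} Let $\varphi\in C_c^\infty(\R^n)$, and let $M$ be $I_n$ or $\Phi$. Put $X^y=X+My$ and write $dX^y=\mathsf b^yds+\mathsf s_i^ydW_i$. Then
\begin{equation}\label{weak}
\begin{aligned}
d\int\varphi(y)U(t,X^y)dy={}&\int\varphi(y)\Big[-H_U+\ip{U_x,\mathsf b^y}+\tfrac12\ip{U_{xx}\mathsf s^y_i,\mathsf s^y_i}+\ip{\Xi^i_x,\mathsf s^y_i}\Big](t,X^y)dy\,dt\\
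&+\int\varphi(y)\big[\Xi^i+\ip{U_x,\mathsf s_i^y}\big](t,X^y)dy\,dW_i.
\end{aligned}
\end{equation}
To see this, write the integral on the left as $\int k(X,M,z)U(t,z)dz$, where
\[
k(x,M,z)=|\det M|^{-1}\varphi(M^{-1}(z-x)).
\]
For fixed $z$, apply It\^o's product rule to $k(X,M,z)U(t,z)$. Stop so that $X$, $M$, $M^{-1}$ and the time integrals of the squared coefficients of $X$ and $M$ are bounded. Then $z$ ranges over a fixed ball, on which $H_U$ is integrable and $\Xi$ is square-integrable in $(t,\omega,z)$. The stochastic Fubini theorem therefore allows integration in $z$. The derivatives of $k$ produce the derivatives in $(x,M)$ of $\int\varphi(y)U(t,x+My)dy$ up to order two, and those of $\int\varphi(y)\Xi(t,x+My)dy$ of order one. Computing them under the integral sign gives \eqref{weak}.

\emph{Step 2: $U$ satisfies \eqref{sub}.} Use \eqref{weak} on $[t,t']$, with $X$ the uncontrolled state, $M=\Phi$ and $\varphi\ge0$. Each $X^y$ is an uncontrolled state. So the first bracket equals $\HH_U(\cdot,\cdot,0)-H_U-\ell$, which is at least $-\ell$. Hence
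\[
s\mapsto\int\varphi(y)\Big[U(s,X^y(s))+\int_t^s\ell(s',X^y(s'))ds'\Big]dy
\]
is a local submartingale. It is dominated by an integrable variable, so it is a submartingale. Letting $\varphi$ tend to the Dirac mass at $0$ gives \eqref{sub}.

\emph{Step 3: Lebesgue points.} By stopping, assume that $X$ is bounded and $\mathsf b,\mathsf s\in\LF$. Let $\psi$ be given by Lemma \ref{gradient}. The seminorms $[U^y]_\pi$ are locally bounded in $y$, uniformly in $\pi$. By Minkowski's inequality and dominated convergence, $\int\varphi(y)U^ydy$ has integrand $\int\varphi(y)\psi(y)dy$. Comparing with \eqref{weak} for $M=I_n$, we find
\[
\psi^i(y)=\Xi^i(\cdot,X+y)+\ip{U_x(\cdot,X+y),\mathsf s_i}\quad\text{for a.e. }(t,\omega,y).
\]
Taking weak derivatives in $y$ gives $\Xi^i_x(\cdot,X+y)=\psi^i_y(y)-U_{xx}(\cdot,X+y)\mathsf s_i$ a.e. Put $\chi^i=\psi_y^i(0)-U_{xx}(\cdot,X)\mathsf s_i\in\LF$. By the H\"older continuity of $\psi_y$ and $U_{xx}$,
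\begin{equation}\label{leb}
\E\int_0^T\varepsilon^{-n}\int_{|y|<\varepsilon}|\Xi_x(t,X(t)+y)-\chi(t)|^2dy\,dt\le K\varepsilon^{\alpha/2},\qquad0<\varepsilon\le1.
\end{equation}
The right side is summable over $\varepsilon=2^{-k}$. Therefore, for a.e. $(t,\omega)$, $X(t)$ is a Lebesgue point with value $\chi(t)$. If $X\equiv x$, then $\psi(y)=\Xi(\cdot,x+y)$ and $\chi=\Xi_x(\cdot,x)$.

\emph{Step 4: The limit.} In \eqref{weak}, take $M=I_n$ and let $\varphi$ run through standard mollifiers. The stochastic integrals are martingales by Step 3. The function $H_U$ is a polynomial of degree at most two in $\Xi_x$. Its coefficients are locally bounded and locally H\"older continuous in $x$, uniformly in $(t,\omega)$. By \eqref{leb}, the drift in \eqref{weak} thus converges in $L^1(dt\otimes d\PP)$ to the integrand in \eqref{IW}. The averages of $U$ converge uniformly. Hence \eqref{IW} is a martingale for the stopped process $X$, which proves the lemma.
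\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (i) is Lemma \ref{equation}. Part (iv) follows from Theorems \ref{sharp} and \ref{field}.

Let $(U,\Xi)$ be a classical solution, and let $X$ be the state for $(\tau,\xi)$ and $u\in\cU[\tau,T]$. Extend $X$ to $[0,\tau]$ by the martingale $\E_s\xi$, so that it becomes an It\^o process. By Lemma \ref{chain} and \eqref{square}, on $[\tau,T]$ the process $U(\cdot,X)+\int_\tau^\cdot f\,ds$ is the sum of a local martingale and $\frac12\int_\tau^\cdot\ip{\cR_U(u-\Theta_U),u-\Theta_U}ds$. It is dominated by an integrable variable. Localization and monotone convergence give
\begin{equation}\label{verify}
\hJ(\tau,\xi;u)=U(\tau,\xi)+\frac12\E_\tau\int_\tau^T\big\langle\cR_U(s,X)\big(u-\Theta_U(s,X)\big),u-\Theta_U(s,X)\big\rangle ds.
\end{equation}

For $U=V$, this shows that $u\in\cU[\tau,T]$ is optimal if and only if $u=\Theta_V(\cdot,X)$. In particular, $X^{\tau,\xi}$ solves the closed-loop system, and $\Theta_V$ is admissible. Let $X$ be any solution of that system, and put $u=\Theta_V(\cdot,X)$ and
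\[
\tau_k=\inf\Big\{s\ge\tau:\int_\tau^s|u|^2ds'\ge k\Big\}\wedge T.
\]
Use $u$ up to $\tau_k$, and the optimal control at $(\tau_k,X(\tau_k))$ afterwards. The resulting control is square-integrable and satisfies the feedback relation throughout, so it equals $u^{\tau,\xi}$. Almost surely $\tau_k=T$ for large $k$, and thus $X=X^{\tau,\xi}$. This proves (ii).

For a general classical solution, \eqref{verify} gives $U\le V$. If $\Theta_U$ is admissible, it also gives $U(t,x)=\hJ(t,x;u)\ge V(t,x)$ for the corresponding closed-loop control $u$. Then $U=V$, and comparing martingale parts gives $\Xi=\Psi$. This proves (iii).
\end{proof}

\begin{corollary}\label{corLQ}
Let {\rm(A1)--(A3)} and \eqref{LQ} hold. Then \eqref{SRE} has a solution with $P$ bounded, $\Lambda\in\LF$ and $R+D_i^\top PD_i\ge\delta I_m$, such that $u^{\tau,\xi}=\Theta X^{\tau,\xi}$ for every initial pair. Suppose that $\Pi(t)\le P(t)\le\Pi(t)+\varpi I_n$ with $\Pi$ deterministic. Then
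\[
\E_\tau\Big[\sup_{[\tau,T]}|X^{\tau,\xi}|^p+\Big(\int_\tau^T|\Theta X^{\tau,\xi}|^2ds\Big)^{p/2}\Big]\le K|\xi|^p
\]
for every $p\ge2$ with $(p-2)^2\,\varpi\|D\|^2<4(p-1)\delta$.
\end{corollary}

\begin{proof}
The first order condition is linear, so $u^{t,x}$ is linear in $x$. Hence $V(t,x)=\frac12\ip{P(t)x,x}$ with $P=V_{xx}$. By polarization, $P$ has an integrand $\Lambda$, and $\Psi^i=\frac12\ip{\Lambda_ix,x}$. Equation \eqref{HJB} then becomes \eqref{SRE}, and $\Theta_V(t,x)=\Theta(t)x$. The condition on $p$ is \eqref{gap}. Apply \eqref{sharpest} with $\xi'=0$.
\end{proof}

In the case \eqref{LQ}, (A3) reads $2J(0,0;u)\ge\delta\,\E\int_0^T|u|^2ds$. This is exactly the hypothesis of \cite[Theorem 6.1]{SXY}, whose cost functional is $2J$.

\section{Illustrative Examples}

Assumption (A3) holds whenever $g_{xx}\ge G$ and $\ell_{xx}\ge Q$, where $(G,Q,S,R)$ are the weights of a uniformly convex SLQ problem with the same $A,B,C_i,D_i$. Indeed, the two cost functionals then differ by a convex functional. So the sufficient conditions of \cite[Section 7]{SXY} carry over. For instance, if $dX=u\,dW$ is scalar and $S=0$, $\ell=0$, one may take $R=-1$ and $g_{xx}\ge2$. One may also take $R=2$ and $g(x)=\cos(x+\eta)$, with any $\cF_T$-measurable $\eta$.

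The following examples show that the exponents in Theorem \ref{main}(iv) are optimal, and explain the assumed form of $f$.

\begin{example}[The exponent $p^*$]\label{ex1}
Fix $\kappa>1$, and put $k=\sqrt\kappa$ and $p^*=2k/(k-1)$. Let $n=m=d=1$, and choose times $0=s_0<s_1<\cdots\uparrow T$. Let $D=1$ on the intervals $[s_{2l},s_{2l+1})$, and $D=0$ elsewhere. Consider
\begin{equation}\label{model}
dX=Du\,dW,\qquad J(0,x;u)=\E\Big[g(X(T))+\frac12\int_0^Tu^2ds\Big],\qquad 0\le g_{xx}\le\kappa-1.
\end{equation}
Then $\delta=\|D\|=1$. The conditional cost is jointly convex in $(x,u)$, and it is concave in $x$ after subtraction of $\frac{\kappa-1}2x^2$. Hence $0\le V_{xx}\le\kappa-1$. Thus $\varpi=\kappa-1$ is allowed in \eqref{spread}, and \eqref{pstar} returns the chosen $\kappa$.

We construct a planar martingale $(\bar X,\bar Y)$ at the times $s_l$. It starts at $(j_0,j_0)$, where $j_0\ge p^*$ is an integer. From a point $(j,j)$ it makes the following two moves, on consecutive intervals.
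\begin{itemize}
\item With probability $p^*/(2j+p^*)$, $\bar X$ moves to $j/k$ and the process stops. Otherwise $\bar X$ moves to $j+1$.
\item With probability $p^*/(2j+2)$, $\bar Y$ moves to $(j+1)/k$ and the process stops. Otherwise $\bar Y$ moves to $j+1$.
\end{itemize}
Each move has mean zero, and we realize it as a function of the Brownian increment on its interval. Let $(\nu,\nu)$ be the last diagonal point visited. Then
\[
\PP(\nu\ge j)=\prod_{l=j_0}^{j-1}\Big(1-\frac{p^*}{2l+p^*}\Big)\Big(1-\frac{p^*}{2l+2}\Big)\asymp j^{-p^*}.
\]
Both coordinates are bounded by $\nu+1\in L^2$. By martingale representation,
\[
\bar X(T)=j_0+\int_0^TD\bar u\,dW,\qquad\bar Y(T)=j_0+\int_0^T(1-D)\bar z\,dW,
\]
with $\bar u,\bar z\in\LF$ and $\bar u=D\bar u$. Put
\[
G=k\bar Y(T)/\bar X(T)-1\in\{0,\kappa-1\},\qquad g(x)=\tfrac12Gx^2.
\]
For every control $v$,
\[
\E\Big[G\bar X(T)\int_0^TDv\,dW+\int_0^T\bar uv\,ds\Big]=k\,\E\Big[\bar Y(T)\int_0^TDv\,dW\Big]=0.
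\]
So $\bar u$ is optimal at $(0,j_0)$. Since $\bar X(T)\ge\nu/k$, we have $\E|\bar X(T)|^{p^*}=\infty$. Thus \eqref{sharpest} fails at $p=p^*$, although $R=1$, $G\ge0$, and only $G$ is random.
\end{example}

\begin{example}[The H\"older exponent]\label{ex2}
Keep the preceding notation, and take $\kappa>9$, so that $p^*<3$. Put $\zeta=\bar X(T)/j_0$. At $(0,x)$, the quadratic problem has the optimal terminal state $x\zeta$ and a value $\frac12P_0x^2$. The cost of any control exceeds this value by at least $\frac12\E|X(T)-x\zeta|^2$.

Let $\phi$ be smooth and even, with $\phi=0$ on $[-1,1]$, $\phi(2)>0$, $0\le\phi''\le1$, and $\phi''$ compactly supported. Consider \eqref{model} with
\[
g(x)=\tfrac12Gx^2+\mathbf 1_{\{G=0\}}\phi(x).
\]
Then (A2) holds with $\gamma=1$, and $\kappa$ is unchanged. The event $\{G=0\}$ means that the process stops at a move of the second kind, so $\PP(G=0,\nu\ge j)\asymp j^{-p^*}$. If $|x\zeta|\ge3$, then $|X(T)-x\zeta|\ge1$ or $|X(T)|\ge2$. Hence, for small $x$ and some $c,c'>0$,
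\[
c'|x|^{p^*}\le c\,\PP(G=0,|x\zeta|\ge3)\le V(0,x)-\tfrac12P_0x^2\le\E\phi(x\zeta)=o(x^2).
\]
The upper bound shows that $\frac12P_0x^2$ is the second order Taylor polynomial of $V(0,\cdot)$ at $0$. The lower bound then shows that $V_{xx}(0,\cdot)$ is not H\"older continuous at $0$ of any order $\alpha>p^*-2$. As $\kappa\to\infty$, this threshold tends to $0$.
\end{example}

\begin{example}[Costs that are not quadratic in the control]\label{ex3}
Choose $a\in L^2(0,T)$ that belongs to no space $L^p(0,\varepsilon)$ with $p>2$ and $\varepsilon>0$. Let $\lambda$ equal $a$ until $\int a\,dW$ leaves $(-1,1)$, and $0$ afterwards. Then $\eta=\int_0^T\lambda\,dW$ is bounded, while $\lambda\notin L^p(dt\otimes d\PP)$ for every $p>2$. Take
\[
dX_1=0,\qquad dX_2=u\,dW,\qquad g(x)=\eta x_1x_2.
\]
Let $f(u)$ be the Legendre transform of $z\mapsto\frac12z^2+\phi(z)$. It is smooth, $f''$ is Lipschitz continuous, and $\frac12\le f''\le1$. The functional $J(0,x;u)=\E\int_0^T[f(u)+x_1\lambda u]ds$ is uniformly convex, and
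\[
V(0,x)=-\tfrac12x_1^2\|\lambda\|^2-\E\int_0^T\phi(x_1\lambda)ds.
\]
The last term is $o(x_1^2)$. If it were $O(|x_1|^{2+\alpha})$ for some $\alpha>0$, then $\lambda$ would lie in $L^p$ for $2<p<2+\alpha$. So $V(0,\cdot)$ is not $C^{2,\alpha}$ for any $\alpha>0$. The regularity in Theorem \ref{main} therefore does not extend to all running costs with bounded, Lipschitz continuous Hessians.
\end{example}

\section{Concluding Remarks}

Under (A1)--(A3), we have obtained a classical solution of the stochastic HJB equation in the sense of Definition \ref{classical}, a uniquely solvable closed-loop system, and moment estimates of every order $2\le p<p^*$. The exponent $p^*$ depends on $A$, $B$, $C_i$, $S$, $R$ and the state costs only through $\delta$ and $\varpi$. It is the best exponent valid for all problems with a given $\kappa$, though an individual problem may have more moments.

Three points are not settled here. We do not decide whether $V\in\sC^\alpha$ at the endpoint $\alpha=p^*-2\le\gamma$. We do not claim that $\Psi_x(t,\cdot)$ is continuous for fixed $(t,\omega)$; Lemma \ref{chain} makes this unnecessary for the feedback. Finally, \cite[Theorem 6.1]{SXY} states uniqueness for \eqref{SRE} without an admissibility requirement. We neither use nor reprove that statement. What we prove is maximality, and uniqueness among the solutions with admissible feedback.

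\end{document}
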